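# Constraint Violation of Kernel Gradient Solutions to Chance Constrained Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

A chance constrained program can be solved by giving a nonlinear solver the sample frequency of the joint constraint and a kernel estimator of its gradient. The solutions have been observed to violate the constraint. We ask how this depends on the kernel $K$. We work near a nondegenerate interior local solution, with a fixed number of constraints and under smoothness and tail conditions. The dimension $d$ may grow with the sample size $n$.

If the bandwidth satisfies $\delta\le n^{-\nu}$ and $d\le n^{1-\nu}\delta^3$ for some $\nu>0$, the expected violation probability exceeds its target by $K(0)\kappa/(n\delta)+o(d/(n\delta))$, where $\kappa$ is an explicit trace involving the inverse Hessian. The expansion also holds in probability when $d\gg\sqrt n\,\delta$.

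Suppose instead that $K$ is supported on the violated side, the indicators in the estimator are smoothed, $\delta$ is small, and $d\le n\delta^3/(C\log n)$. Then a simple stopping rule obeys the binomial confidence bound of an independent validation sample, up to an error $\exp(-n\delta^3/(Cd))$. This rests on an exact binomial law for the signed number of zeros of a random vector field.

## 1 Introduction

We study the chance constrained program (CCP)

$$\min_{x\in\mathbb R^d} f(x)\quad\text{subject to}\quad h(x)=\Pr\{c_1(x,\xi)\ge0,\dots,c_m(x,\xi)\ge0\}\ge1-\alpha. \tag{1}$$

Hong and Jiang (2017) derive the gradient and Hessian of $h$. Given i.i.d. scenarios $\xi_1,\dots,\xi_n$, they pass to a solver the sample frequency $\hat h(x)$ and the estimator

$$\widehat\nabla h(x)=\frac1{n\delta}\sum_{\ell=1}^n\sum_{i=1}^m\nabla c_i(x,\xi_\ell)\,K\!\left(\frac{c_i(x,\xi_\ell)}{\delta}\right)\prod_{j\ne i}1_{\{c_j(x,\xi_\ell)\ge0\}}. \tag{2}$$

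In their experiments the solutions typically violate the chance constraint. They attribute this to sampling error and suggest a buffer, whose size they leave open.

The kernel does not appear in $\hat h$, so it would seem to affect only the optimality of the solution. Can it also decide feasibility? We show that it does. A scenario on the boundary of a constraint enters (2) with weight $K(0)$. When this weight is positive, the scenario pulls the solution toward satisfying it, and $\hat h$ becomes optimistic.

Two difficulties arise in making this precise. First, the solver does not optimize a sampled function. It looks for a zero of a vector field that need not be a gradient, and the zero need not be unique. Second, the effect is finer than uniform bounds on $\hat h-h$ can resolve.

For the first difficulty, the closest results belong to scenario optimization. Campi and Garatti (2008) obtain an exact beta law for the violation probability of fully supported convex programs. When $k$ scenarios are discarded, the bounds of Campi and Garatti (2011) and Romao et al. (2020) involve $k+d$. Garatti and Campi (2025) give dimension-free bounds for consistent decision rules, and Calafiore (2026a) gives exact laws for projective ones. Calafiore (2026b) proves the sharp binomial upper bound for *ordered* rules, which rank subsamples as an optimal value does, and shows that it can fail without the ordering. A dimension-free upper bound is therefore not new in itself. These theories, however, need a consistency, projectivity or ordering property, which is not available for the stationary points considered here. We replace it by topological degree. Separate validation samples (Lam and Qian 2019) avoid the issue by withholding data.

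For the second difficulty, leave-one-out trace corrections go back to Stone (1977), and Iyengar et al. (2023) develop them for objective values in data-driven optimization. Bai et al. (2021) find under-coverage of order $d/n$ in linear quantile regression. Peña-Ordieres et al. (2020) study CCPs in which the constraint value itself is smoothed. We have not found a result on the violation produced by pairing $\hat h$ with (2).

Our contributions are the following. The first and third hold near a nondegenerate local solution, under the assumptions of Section 2.

1. For $\delta\le n^{-\nu}$ and $d\le n^{1-\nu}\delta^3$, we find the leading term $K(0)\kappa/(n\delta)$ of the excess violation (Theorem 1). If $K(0)>0$, $\kappa$ is of order $d$, and $d\gg\sqrt n\,\delta$, the solution is infeasible with probability tending to one, even with a buffer of order $n^{-1/2}$.
2. We prove an exact binomial identity for the signed zeros of a smooth random field to which satisfied scenarios contribute nothing (Theorem 2). It holds for every sample size and dimension, and requires neither uniqueness nor an objective function.
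3. For one-sided kernels, smoothed indicators, small $\delta$ and $d\le n\delta^3/(C\log n)$, we show that one sample can both steer the solver and certify its output with the binomial bound, up to an exponentially small error (Theorem 3).

Section 2 sets up the sample KKT points. Sections 3 and 4 treat general and one-sided kernels, Section 5 gives examples, and Section 6 concludes.

## 2 Analysis of Sample KKT Points

Write $x=(y,t)$ with $y\in\mathbb R^p$ and $p=d-1\ge1$, and let $f(x)=t$. This can be arranged near any point where $\nabla f\ne0$, because (2) transforms like a gradient under a change of variables. Let $V=1-h$. We say that $x$ *violates* $\xi$ if $\min_i c_i(x,\xi)<0$, and we let $N(x)=n(1-\hat h(x))$ be the number of violated scenarios. Norms of matrices and tensors are operator norms.

### 2.1 Background

Fix $m$, $\alpha\in(0,1)$, $C_0\ge1$ and $r_0\le1/2$. The model, including $d$, may otherwise change with $n$. Let $\mathcal B$ be the ball of radius $r_0$ around $x^*=(0,t^*)$.

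**Assumption 1.** *On $\mathcal B$, each $c_i(\cdot,\xi)$ is $C^3$, with $\|\nabla c_i\|\le C_0\sqrt d$ and $\|\nabla^2c_i\|,\|\nabla^3c_i\|\le C_0$. For $x\in\mathcal B$ and any unit vector $u$, the variable $W=\exp\{\max_k(u^T\nabla c_k)^2/C_0\}$ satisfies $\mathrm EW\le C_0$. The measures $\mathrm E[W;c_i\in\cdot]$ on $[-r_0,r_0]$ and $\mathrm E[W;(c_i,c_j)\in\cdot]$ on $[-r_0,r_0]^2$, $i\ne j$, have densities bounded by $C_0$.*

**Assumption 2.** *With $f_{c_i}$ the density of $c_i$, the functions*
$$Q_i(x,z)=f_{c_i}(z_i)\,\mathrm E\Big[\nabla c_i\prod_{j\ne i}1_{\{c_j\ge z_j\}}\,\Big|\,c_i=z_i\Big]$$
*are $C^2$ on $\mathcal B\times[-r_0,r_0]^m$. They and their first two derivatives are bounded by $C_0$.*

**Assumption 3.** *$V(x^*)=\alpha$, $\nabla_yV(x^*)=0$, $\partial_tV(x^*)\le-1/C_0$, and $H=\nabla^2_{yy}V(x^*)\succeq I/C_0$.*

Assumptions 1 and 2 are quantitative counterparts of the conditions of Hong and Jiang. For fixed $d$, Assumption 1 amounts to bounded derivatives and bounded densities near zero. Assumption 3 is the second-order sufficient condition for (1). Section 5 gives a model that satisfies all three with constants independent of $d$.

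The kernel $K$ is $C^2$ and may take negative values. We require
$$\textstyle\int K=1,\qquad \int uK(u)\,du=0,\qquad |K|+|K'|+|K''|\le C_0e^{-|u|},$$
and that $K$ vanish outside $[-R,R]$, where $1\le R\le r_0/\delta$.

Fix a nondecreasing $C^2$ function $S$ that equals $0$ on $(-\infty,-1]$ and $1$ on $[1,\infty)$. For $0<\eta\le\delta^2$, define

$$\psi(x,\xi)=-\frac1\delta\sum_i\nabla_yc_i\,K(c_i/\delta)\prod_{j\ne i}S(c_j/\eta),\qquad F(x)=\frac1n\sum_{\ell=1}^n\psi(x,\xi_\ell). \tag{3}$$

Thus $F$ is the field $F^0=-\widehat\nabla_yh$ with its indicators smoothed. The two coincide when $m=1$. We write

$$L=\log n,\qquad b=\frac d{n\delta},\qquad \Lambda=\frac{n\delta\eta}d,\qquad \zeta=\frac{dL^2}n,$$

with $n\ge3$. The letter $C$ denotes constants that depend only on $m,\alpha,C_0,r_0$ and $S$.

The gradient of $\mathrm E\prod_iS(c_i/\epsilon)$ is $\sum_i\int Q_i(x,\epsilon u)\prod_jS'(u_j)\,du$. Letting $\epsilon\to0$ recovers the formula $\nabla h=\sum_iQ_i(\cdot,0)$ of Hong and Jiang. Hence $V$ is $C^3$ with derivatives bounded by $C$.

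By the implicit function theorem, $(y,v)$ with $v=V(x)$ are coordinates near $x^*$. We write $x(y,v)=(y,t(y,v))$ and $G=\nabla_yV$, and $D$ denotes differentiation in these coordinates. The first two derivatives of $t(y,v)$ are bounded by $C$, and

$$\partial_vt\le-1/C,\qquad \|\nabla_yt\|+\|D_yG-H\|\le C\|x-x^*\|. \tag{4}$$

Put $\lambda=1/(8C_0)$. Choose small constants $r'\le r\le1$ such that, on
$$U=\{x(y,v):\|y\|\le r,\ |v-\alpha|\le r'\}\subset\mathcal B,$$
we have $0<v<1$, $\|D_yG-H\|\le2\lambda$ and $\|G(0,v)\|\le\lambda r$.

Call $F$ *regular* if $\|F-G\|$ and $\|DF-DG\|$ are at most $\lambda r$ on $U$. In that case $F(\cdot,v)$ is strongly monotone with modulus $5\lambda$, and $\|F(0,v)\|\le2\lambda r$. It follows that

$$F(y,v)^Ty\ge\lambda r\|y\|\quad\text{for }3r/4\le\|y\|\le r, \tag{5}$$

$$\|x-x'\|\le C\big(\|F(x)-F(x')\|+|V(x)-V(x')|\big)\quad\text{for }x,x'\in U. \tag{6}$$

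For $\|w\|<\lambda r$, the equation $F(y,v)=w$ therefore has exactly one solution $y$, and $\|y\|<3r/4$. The zeros of $F$ in $U$ form a Lipschitz curve $\hat x(v)$ with $V(\hat x(v))=v$. By (4), the objective $t$ strictly decreases along this curve if $r$ is small enough. If $F$ is not regular, we set $\hat x(v)=x(0,v)$.

For an integer $k$, define

$$\hat v_k=\inf\{v\in[\alpha-r',\alpha+r']:N(\hat x(v))>k\},\qquad \hat x_k=\hat x(\hat v_k), \tag{7}$$

with $\inf\emptyset=\alpha+r'$. In words, one follows the curve, lowering the objective, and stops when more than $k$ scenarios would be violated.

### 2.2 Uniform Error Bounds

**Lemma 1.** *Suppose that Assumptions 1 to 3 hold and $\Lambda\ge L$.*

*(a) For $0<\epsilon\le1$, both $\|F-G\|$ and $\|DF-DG\|$ are at most $C(\delta+\epsilon)$ on $U$, except with probability $\exp(CdL-d\Lambda\epsilon^2/C)$.*

*(b) Except with probability $n^{-10}$, we have $\|F-G\|\le C(\delta^2+\sqrt{bL})$ and $\|F^0-F\|\le C\eta$ on $U$.*

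*Proof.* The mean of $-F(x)$ is the $y$-component of $\sum_i\int Q_i(x,z)K(u_i)\prod_{j\ne i}S'(u_j)\,du$, where $z_i=\delta u_i$ and $z_j=\eta u_j$. Taylor's formula gives $\|\mathrm EF-G\|\le C\delta^2$ and $\|D\,\mathrm EF-DG\|\le C\delta$.

We use Bernstein's inequality in the following form. If $\mathrm E|X|^q\le q!\,C^q\omega s^{1-q}$ for all integers $q\ge2$, then an average of $n$ independent copies of $X$ deviates from its mean by more than $\epsilon$ with probability at most $2\exp\{-ns\min(\epsilon^2/\omega,\epsilon)/C\}$. For unit vectors $u,u'$, Assumption 1 gives this moment condition in three cases.

- For $X=u^T\psi$, it holds with $(\omega,s)=(1,\delta)$.
- For $X=u^T(\nabla_x\psi)u'$, it holds with $(\omega,s)=(1,\delta\eta)$. Indeed, differentiating $\nabla_yc_i$, $K$ and $S$ produces terms whose $q$th moments are at most $q!\,C^q$ times $\delta^{1-q}$, $\delta^{1-2q}$ and $(\delta\eta)^{1-q}$, respectively. The last is the largest because $\eta\le\delta^2$.
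- For $X=\delta^{-1}\sum_{i\ne j}|u^T\nabla_yc_i|\,|K(c_i/\delta)|\,(2-|c_j|/\eta)^+$, it holds with $(\omega,s)=(\eta,\delta)$, and $\mathrm EX\le C\eta$. The sample average of this $X$ dominates $|u^T(F^0-F)|$.

Since $\Lambda\ge1$, each of $d$, $1/\delta$ and $1/\eta$ is at most $n$. Each $X$ is therefore $n^C$-Lipschitz in $(x,u,u')$, and it suffices to take a union bound over a net of $e^{CdL}$ points. The first two cases give (a). For (b), use the first case with deviation $C\sqrt{bL}$ and the third with deviation $C\eta$. □

Deleting a summand from (3), while keeping the factor $1/n$, changes $F$ by at most $C\sqrt d/(n\delta)$ and $DF$ by at most $C/\Lambda$. Let $\mathcal G$ be the event that $F$ is regular, and so is every field obtained by deleting one or two summands. Lemma 1(a), with $\epsilon$ a small constant, gives

$$\Pr(\mathcal G^c)\le e^{-d\Lambda/C}\quad\text{when }\delta\le1/C\text{ and }\Lambda\ge CL. \tag{8}$$

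We write $F^-$ and $\hat x^-(v)$ for the field and curve with $\xi_n$ deleted. They are independent of $\xi_n$.

Assumption 1 also shows that, for deterministic $x,x'\in\mathcal B$,

$$\Pr\big\{\max_i|c_i(x,\xi)-c_i(x',\xi)|>C\sqrt L\,\|x-x'\|\big\}\le n^{-20}. \tag{9}$$

**Lemma 2.** *Suppose that Assumptions 1 and 2 hold and $d\le n$. Let $\Delta=N/n-V$. Except with probability $n^{-10}$, all $x,x'\in\mathcal B$ satisfy*
$$|\Delta(x)|\le C\sqrt\zeta,\qquad|\Delta(x)-\Delta(x')|\le C\big(\sqrt{\zeta\|x-x'\|}+\zeta\big).$$

*Proof.* By (9) and the density bound, exactly one of $x,x'$ violates $\xi$ with probability at most $C\sqrt L\|x-x'\|+n^{-20}$. Bernstein's inequality and a union bound then give both claims on an $n^{-2}$-net, which has at most $e^{CdL}$ points.

A point and its nearest net point $x_0$ can disagree about $\xi$ only if $|c_i(x_0,\xi)|\le C_0\sqrt d\,n^{-2}$ for some $i$. This has probability at most $C/n$. By Chernoff's bound, at most $CdL$ scenarios have this property, simultaneously for all net points. Since $V$ is Lipschitz, the claims extend to $\mathcal B$. □

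Suppose that $\mathcal G$ and the conclusion of Lemma 2 hold, and that $x,x'\in U$ satisfy $\|F(x)\|,\|F(x')\|\le a$. By (6),

$$\Big|V(x)-V(x')-\frac{N(x)-N(x')}n\Big|\le C\Big(\sqrt{\zeta a}+\zeta+\sqrt{\zeta|V(x)-V(x')|}\Big). \tag{10}$$

Absorbing the last term gives

$$V(x)-V(x')\le\frac2n\big(N(x)-N(x')\big)^++C\big(\sqrt{\zeta a}+\zeta\big). \tag{11}$$

## 3 Analysis of Constraint Violation

### 3.1 Background

This section needs one more assumption. It asks for continuity of the conditional law of the gradient, where Assumption 2 concerns only its mean.

**Assumption 4.** *For one fixed version of the conditional laws and every 1-Lipschitz $\phi:\mathbb R^d\to[-1,1]$, the function*
$$R_i^\phi(x,s)=f_{c_i}(s)\,\mathrm E\Big[\phi(\nabla c_i/\sqrt d)\prod_{j\ne i}1_{\{c_j\ge0\}}\,\Big|\,c_i=s\Big]$$
*is $C_0$-Lipschitz on $\mathcal B\times[-r_0,r_0]$.*

At $x^*$, define

$$\Sigma=\sum_if_{c_i}(0)\,\mathrm E\Big[\nabla_yc_i\nabla_yc_i^T\prod_{j\ne i}1_{\{c_j\ge0\}}\,\Big|\,c_i=0\Big],\qquad\kappa=\operatorname{tr}(H^{-1}\Sigma),\qquad\beta=\frac{K(0)\kappa}{n\delta}.$$

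The matrix $\Sigma$ is a block of the one that is differentiated in the third term of Hong and Jiang's Hessian formula. We have $0\le\kappa\le Cd$, so $|\beta|\le Cb$.

Throughout this section, Assumptions 1 to 4 hold, $n\to\infty$, and for a fixed $\nu>0$,

$$\delta\le n^{-\nu},\qquad d\le n^{1-\nu}\delta^3,\qquad R\le L. \tag{12}$$

We take $\eta=bL^3$, which serves only as a device in the proofs. Then $\Lambda=L^3$, $\zeta=b\delta L^2$ and $1/n\le b\le n^{-\nu}\delta^2$. All $o(\cdot)$ bounds are deterministic.

Let $\mathcal E$ be the event on which $\mathcal G$, Lemma 1(a) with $\epsilon=C/L$, Lemma 1(b) and Lemma 2 all hold. Then $\Pr(\mathcal E^c)=O(n^{-10})$. On $\mathcal E$, (6) shows that $\|\hat x(v)-x^*\|\le C|v-\alpha|+o(1)$, and the same holds with one or two scenarios deleted.

### 3.2 The Effect of One Scenario

Let
$$\theta_i(x,\xi)=\frac{K(0)}d\,\nabla_yc_i^TH^{-1}\nabla_yc_i,\qquad Z(x,\xi)=\min_i\,(c_i+b\theta_i).$$
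Note that $|\theta_i|\le C$. The next two lemmas show that a scenario inside the sample is judged by $Z$, whereas a fresh scenario is judged by $\min_ic_i$.

**Lemma 3.** *If $\|x-x^*\|=o(1)$ and $e=o(b)$, then $\Pr\{Z(x,\xi)<e\}=V(x)-\beta+o(b)$. In particular, $\Pr\{|Z(x,\xi)|\le|e|\}=o(b)$.*

*Proof.* Take $C_1\ge\sup|\theta_i|+3$. The probability that two of the $c_i$ lie in $[-C_1b,C_1b]$ is $O(b^2)$. Outside this event,
$$1_{\{Z\ge e\}}-1_{\{\min_ic_i\ge0\}}=\sum_i\big(1_{\{c_i+b\theta_i\ge e\}}-1_{\{c_i\ge0\}}\big)\prod_{j\ne i}1_{\{c_j\ge0\}}.$$

Fix $\epsilon\in(0,1)$. For large $n$, the function $s\mapsto1_{\{s\ge e/b\}}$ lies between two $[0,1]$-valued, $1/\epsilon$-Lipschitz functions $\sigma_\pm$ that equal $1_{\{s\ge0\}}$ for $|s|\ge2\epsilon$. With $\sigma_\pm$ in its place, the $i$th term has expectation
$$b\int_{-C_1}^{C_1}R_i^{\phi_s}(x,bs)\,ds,\qquad\phi_s(g)=\sigma_\pm\big(s+K(0)g_y^TH^{-1}g_y\big)-1_{\{s\ge0\}}.$$

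On the relevant ball $\|g\|\le C_0$, the function $\phi_s$ is $C/\epsilon$-Lipschitz. By Assumption 4, we may replace $(x,bs)$ by $(x^*,0)$ at a cost of $o(b)$. Since $\int(\sigma_\pm(s+\theta)-1_{\{s\ge0\}})\,ds=\theta+O(\epsilon)$, Fubini's theorem shows that the terms sum to $\beta+O(\epsilon b)+o(b)$. As $\epsilon$ is arbitrary, the first claim follows. The second follows by subtracting two instances of the first. □

**Lemma 4.** *Let $v^-$ be a function of $\xi_1,\dots,\xi_{n-1}$ and $\tilde v$ a function of the whole sample, both in $[\alpha-r',\alpha+r']$. Suppose that $|v^--\alpha|=o(1)$ and $|\tilde v-v^-|\le b/L$ on $\mathcal E$. Put $\tilde x=\hat x(\tilde v)$ and $x^-=\hat x^-(v^-)$. Then, except with probability $o(b)$, the point $\tilde x$ violates $\xi_n$ if and only if $Z(x^-,\xi_n)<0$.*

*Proof.* All constraints below are evaluated at $\xi_n$. Let $x'=\hat x^-(\tilde v)$. Condition on the first $n-1$ scenarios, and apply (9) to $x^-$ and $\hat x^-(v)$ for each $v$ in a grid of mesh $n^{-2}$. Except with probability $O(n^{-10})$,
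$$|c_i(x')-c_i(x^-)|\le C\sqrt L\,(b/L+n^{-2})+C\sqrt d\,n^{-2}=o(b).$$

The points $\tilde x$ and $x'$ have the same $v$-coordinate. Moreover, $F^-(x')=0$ and $F^-(\tilde x)=-\psi(\tilde x,\xi_n)/n$. Hence
$$\tilde y-y'=-J^{-1}\psi(\tilde x,\xi_n)/n,$$
where $J$ is an average of $D_yF^-$ over the segment from $y'$ to $\tilde y$. On $\mathcal E$, (4) gives $\|J-H\|=o(1)$ and $|\tilde t-t'|=o(1)\|\tilde y-y'\|$. Also $\|\tilde y-y'\|\le Cb/\sqrt d$. By Assumption 1,

$$c_i(\tilde x)=c_i(x^-)-n^{-1}\nabla_yc_i(x^-)^TH^{-1}\psi(\tilde x,\xi_n)+o(b). \tag{13}$$

In particular, $|c_i(\tilde x)-c_i(x^-)|\le C_2b$ for every $i$, where we take $C_2\ge\sup|\theta_i|$.

If $|c_i(x^-)|>C_2b$ for every $i$, then $c_i(\tilde x)$ and $c_i(x^-)+b\theta_i$ have the same sign for every $i$, and the claim holds. Suppose instead that $|c_i(x^-)|\le C_2b$ for some $i$. Since $x^-$ is independent of $\xi_n$, we may discard an event of probability $O(b\delta L)=o(b)$ and assume that $|c_j(x^-)|>2\delta L$ for all $j\ne i$.

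If one of these $c_j(x^-)$ is negative, both conditions in the claim hold. Otherwise $c_j(\tilde x)>\delta L$ for all $j\ne i$, so
$$\psi(\tilde x,\xi_n)=-\delta^{-1}\big(K(0)+O(b/\delta)\big)\nabla_yc_i(\tilde x).$$
Then (13) gives $c_i(\tilde x)=Z(x^-,\xi_n)+o(b)$. The signs agree unless $|Z(x^-,\xi_n)|\le o(b)$, which has probability $o(b)$ by Lemma 3. □

### 3.3 A Closed Form of the Excess Violation

The estimators $\hat h$ and (2) are discontinuous, so the sample KKT equations need a tolerance. Let $\alpha_n\to\alpha$ be a deterministic target level, which may include a buffer. We call $x\in U$ a *sample KKT point* if
$$\|\widehat\nabla_yh(x)\|\le bL^4,\qquad|\hat h(x)-(1-\alpha_n)|\le b/L.$$

**Theorem 1.** *Suppose that Assumptions 1 to 4 and (12) hold. A sample KKT point exists with probability $1-O(n^{-10})$. Let $\bar x$ be any measurable choice of one, arbitrary if none exists. Then*

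$$\mathrm E\,h(\bar x)=1-\alpha_n-\frac{K(0)\kappa}{n\delta}+o\Big(\frac d{n\delta}\Big). \tag{14}$$

*If also $d/(\sqrt n\,\delta)\to\infty$, then*

$$h(\bar x)=1-\alpha_n-\frac{K(0)\kappa}{n\delta}+o_p\Big(\frac d{n\delta}\Big). \tag{15}$$

*These conclusions also hold for the standard normal kernel.*

*Proof.* Let $k=\lfloor n\alpha_n\rfloor$, $\tilde v=\hat v_k$ and $\tilde x=\hat x_k$. Define $v^-$ and $x^-$ by (7) from the first $n-1$ scenarios.

On $\mathcal E$, the first bound of Lemma 2 shows that $\tilde v$ and $v^-$ are $\alpha+o(1)$. Arbitrarily close to each of them are levels at which the relevant count is at most $k$, and levels at which it exceeds $k$. The second bound of Lemma 2 then gives
$$|N(\tilde x)/n-\alpha_n|+|N(x^-)/n-\alpha_n|\le C\zeta.$$
By Lemma 1(b), $\|F^0(\tilde x)\|\le CbL^3$. Thus $\tilde x$ is a sample KKT point.

On $\mathcal E$ we also have $\|F(x^-)\|\le Cb$ and $\|F(\bar x)\|\le2bL^4$. Applying (11) in both directions yields
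$$|\tilde v-v^-|\le Cb\sqrt\delta\,L\le b/L,\qquad|V(\bar x)-\tilde v|\le C\big(b/L+b\sqrt\delta\,L^3\big)=o(b).$$
The point $\tilde x$ is a symmetric function of the sample. By Lemmas 4 and 3,
$$\alpha_n+o(b)=\mathrm E\,N(\tilde x)/n=\Pr\{\tilde x\text{ violates }\xi_n\}=\mathrm E\,v^--\beta+o(b).$$
This proves (14).

For (15), note that $n\delta^3\ge1$, so $d\gg\sqrt n\,\delta\ge n^{1/6}$. Let $x_\ell$ be the point $\hat x(\alpha_n)$ computed without $\xi_\ell$, and let $x_{12}$ be the point computed without $\xi_1$ and $\xi_2$. Let $X(x,\xi)$ be $1_{\{Z(x,\xi)<0\}}$ minus its mean over $\xi$, and put $X_\ell=X(x_\ell,\xi_\ell)$. Lemmas 3 and 4, with $\tilde v=v^-=\alpha_n$, give

$$\mathrm E\Big|\frac{N(\hat x(\alpha_n))}n-(\alpha_n-\beta)-\frac1n\sum_\ell X_\ell\Big|=o(b). \tag{16}$$

We bound the covariance by deleting two scenarios, as is done for cross-validation (Bayle et al. 2020). Put $X'_\ell=X(x_{12},\xi_\ell)$ for $\ell=1,2$. The products $X_1'X_2$, $X_1X_2'$ and $X_1'X_2'$ have mean zero, so
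$$\mathrm E\,X_1X_2=\mathrm E\,(X_1-X_1')(X_2-X_2').$$

For $\ell=1,2$, the pair $(x_\ell,x_{12})$ is independent of $\xi_\ell$, and $\|x_\ell-x_{12}\|\le Cb/\sqrt d$ on $\mathcal E$. The function $b\theta_i$ is $C$-Lipschitz in $x$. By (9) and Lemma 3, except with probability $O(n^{-10})$,
$$|X_\ell-X'_\ell|\le1_{\{|Z(x_{12},\xi_\ell)|\le e\}}+o(b),\qquad e=Cb\sqrt{L/d}=o(b).$$
Given $\xi_3,\dots,\xi_n$, the two indicators are independent, and Lemma 3 bounds the mean of each by $o(b)$. Hence $\mathrm E\,X_1X_2=o(b^2)$, and the average of the $X_\ell$ has second moment at most $1/n+o(b^2)=o(b^2)$.

By (16), $N(\hat x(\alpha_n))/n=\alpha_n-\beta+o_p(b)$. Now compare $\bar x$ with $\hat x(\alpha_n)$. Inequality (11) gives $V(\bar x)-\alpha_n=O_p(b)$, and (10) then gives (15).

Finally, cut the normal density off smoothly on $L-1\le|u|\le L$ and renormalize it. This changes $K(0)$ and (2) by less than any negative power of $n$. The bounds on $F(\bar x)$ and $F^0(\tilde x)$ used above are unaffected. □

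The buffer $\alpha_n=\alpha-\beta$ thus removes the leading term, and it is determined by the Hessian. For fixed $d$ and $\delta=n^{-1/5}$, it has order $n^{-4/5}$. If $K(0)>0$ and $\kappa\ge d/C$, it dominates every buffer of order $n^{-1/2}$ once $d\gg\sqrt n\,\delta$.

## 4 Analysis of One-Sided Kernels

Theorem 1 suggests taking $K(0)=0$. Much more can be proved if $K$ vanishes outside $[-1,0]$. We call such a kernel *one-sided*. An admissible example is
$$K(u)=280\,|u|^3(1+u)^3(5+9u),\qquad-1\le u\le0.$$
For these kernels, $\psi(x,\xi)$ and its derivative vanish whenever $x$ does not violate $\xi$.

### 4.1 An Exact Binomial Identity

The next theorem uses none of Assumptions 1 to 4. Its proof combines the degree formula with the counting argument of Campi and Garatti (2008). Related exact laws hold for stopping sets (Zuyev 1999), and expected signed zeros of Gaussian fields are studied by Nicolaescu (2014).

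**Theorem 2.** *Let $g(y)$ and $\varphi(y,\xi)$ be $\mathbb R^p$-valued and $C^1$ in $y\in\mathbb R^p$, with $\varphi$ measurable. Suppose that $g(y)-y$, $Dg$, $\varphi$ and $D\varphi$ are bounded. Let $A(y)$ be a jointly measurable family of sets such that $\Pr\{\xi\in A(y)\}=v\in(0,1)$ for every $y$. Suppose that $\varphi(y,\xi)=0$ and $D\varphi(y,\xi)=0$ whenever $\xi\notin A(y)$. Put*
$$\Phi_n=g+\sum_{\ell\le n}\varphi(\cdot,\xi_\ell),\qquad N_n(y)=\#\{\ell\le n:\xi_\ell\in A(y)\}.$$
*Then, for $0\le j\le n$ and every bounded, compactly supported probability density $\rho$,*

$$\mathrm E\int\rho(\Phi_n(y))\det D\Phi_n(y)\,1_{\{N_n(y)=j\}}\,dy=\binom njv^j(1-v)^{n-j}. \tag{17}$$

*Equivalently, for almost every $w\in\mathbb R^p$,*
$$\mathrm E\sum_{y:\,\Phi_n(y)=w}\operatorname{sgn}\det D\Phi_n(y)\;1_{\{N_n(y)=j\}}=\binom njv^j(1-v)^{n-j}.$$

*Proof.* The integrand in (17) is bounded and supported in a deterministic bounded set, so Fubini's theorem applies. Let
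$$a_j=\mathrm E\int\rho(\Phi_j)\det D\Phi_j\;1_{\{\xi_1,\dots,\xi_j\in A(y)\}}\,dy,$$
which does not depend on $n$.

Fix $y$. If exactly the first $j$ scenarios lie in $A(y)$, then $\Phi_n(y)=\Phi_j(y)$ and $D\Phi_n(y)=D\Phi_j(y)$. Independently of the first $j$, the others all avoid $A(y)$ with probability $(1-v)^{n-j}$. By exchangeability, the left side of (17) equals $\binom nj(1-v)^{n-j}a_j$.

The map $\Phi_n$ differs from the identity by a bounded map, so it has Brouwer degree one. The degree formula (Deimling 1985, Chapter 1) gives $\int\rho(\Phi_n)\det D\Phi_n\,dy=1$ for every sample. Summing over $j$, we obtain
$$\sum_{j=0}^n\binom nj(1-v)^{n-j}a_j=1\qquad\text{for every }n\ge0.$$
This triangular system has the unique solution $a_j=v^j$, which proves (17). The area formula gives the second form. □

### 4.2 A Certificate for Chance Constrained Programs

The zeros counted in Theorem 2 carry signs. To obtain a probability law, we must control the rare samples that have many zeros. Let $\mathrm{Bin}(k;n,v)=\sum_{j\le k}\binom njv^j(1-v)^{n-j}$.

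**Theorem 3.** *Suppose that Assumptions 1 to 3 hold, $K$ is one-sided, and $\eta=\delta^2$. There is a constant $C$ for which the following holds whenever $\delta\le1/C$ and $n\delta^3\ge Cd\log n$. Put $\varepsilon=\exp\{-n\delta^3/(Cd)\}$, and let $|v-\alpha|\le r'$.*

*(a) The law of $N(\hat x(v))$ is within $\varepsilon$ of the binomial law with parameters $n$ and $v$ in total variation.*

*(b) For every $k$, the stopping rule (7) satisfies*
$$\Pr\{V(\hat x_k)>v\}\le\mathrm{Bin}(k;n,v)+\varepsilon,$$
$$\Pr\{V(\hat x_k)\ge v-C\zeta\}\ge\mathrm{Bin}(k;n,v)-\varepsilon-n^{-10}.$$

*(c) Except with probability $\varepsilon+n^{-10}$, every point $\hat x$ of the curve has an objective value within $C(\delta^4+dL/(n\delta))$ of $\min\{t:(y,t)\in U,\ V(y,t)\le V(\hat x)\}$.*

*Proof.* Here $\Lambda=n\delta^3/d$. By (8), $\Pr(\mathcal G^c)\le e^{-d\Lambda/C_3}$ for some constant $C_3$. Set $\tau=e^{-\Lambda/(2C_3)}$, which is less than $\lambda r$ when $C$ is large.

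(a) Let $\chi:\mathbb R^p\to[0,1]$ be smooth, equal to $1$ for $\|y\|\le3r/4$ and to $0$ for $\|y\|\ge7r/8$, with $\|\nabla\chi\|\le C$. Define
$$\Phi(y)=\chi(y)F(y,v)+(1-\chi(y))\,y.$$
For $\|y\|\le r$, let $A(y)$ be the set of scenarios violated by $x(y,v)$. For other $y$, let $A(y)=A(0)$. Theorem 2 applies with $g=(1-\chi)y$ and $\varphi=\chi\psi/n$.

Let $\rho$ be uniform on the ball of radius $\tau$ around zero. For a set $\mathcal J$ of integers, put
$$T=\int\rho(\Phi)\det D\Phi\;1_{\{N_n(y)\in\mathcal J\}}\,dy.$$
Then $\mathrm ET$ is exactly the binomial probability of $\mathcal J$.

For every sample, the integrand vanishes for $\|y\|>r$, and $\|D\Phi\|\le n^C$. Hence $|T|\le(n^C/\tau)^d$, and
$$\mathrm E[|T|;\mathcal G^c]\le\big(n^Ce^{-\Lambda/(2C_3)}\big)^d\le e^{-\Lambda/(4C_3)}.$$

On $\mathcal G$, (5) shows that $\|\Phi(y)\|\ge\lambda r$ for $\|y\|\ge3r/4$. For $\|w\|\le\tau$, the only solution of $\Phi(y)=w$ is therefore the solution $y_w$ of $F(y,v)=w$, and its Jacobian determinant is positive. Thus
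$$T=\int\rho(w)\,1_{\{N_n(y_w)\in\mathcal J\}}\,dw\quad\text{on }\mathcal G.$$

It remains to replace $y_w$ by $y_0$. Suppose that $\mathcal G$ holds and that, for some $\|w\|\le\tau$, the scenario $\xi_n$ belongs to exactly one of $A(y_0)$ and $A(y_w)$. By continuity, $\min_ic_i(x(y_{sw},v),\xi_n)=0$ for some $s\in[0,1]$. At that point $\psi(\cdot,\xi_n)$ vanishes, so $F^-(y_{sw},v)=sw$. By (6) for $F^-$, the point lies within $C\tau$ of $\hat x^-(v)$. Therefore
$$|c_i(\hat x^-(v),\xi_n)|\le C\sqrt d\,\tau\quad\text{for some }i.$$
Since $\hat x^-(v)$ is independent of $\xi_n$, this has probability at most $C\sqrt d\,\tau$.

A union bound over the scenarios shows that $T=1_{\{N(\hat x(v))\in\mathcal J\}}$, except with probability $Cn\sqrt d\,\tau+\Pr(\mathcal G^c)$. Since $\Lambda\ge CL$, the errors sum to at most $e^{-\Lambda/C}$, uniformly in $\mathcal J$.

(b) If $V(\hat x_k)=\hat v_k>v$, then $N(\hat x(v))\le k$. The first inequality now follows from (a).

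Conversely, suppose that $\mathcal G$ and the conclusion of Lemma 2 hold, and that $N(\hat x(v))\le k$. By (11) with $a=0$, every $v'$ with $N(\hat x(v'))>k$ satisfies $v'\ge v-C\zeta$. Hence $\hat v_k\ge v-C\zeta$, and (a) gives the second inequality.

(c) Let $y^*(v)$ be the zero of the strongly monotone field $G(\cdot,v)$. The gradient $\nabla_yt$ is a positive multiple of $G$, so $y^*(v)$ minimizes $t(\cdot,v)$. Since $t$ decreases in $v$, this is the minimum in the statement. By (6) and Lemma 1(b), $\hat x(v)$ lies within $C(\delta^2+\sqrt{bL})$ of $x(y^*(v),v)$, simultaneously for all $v$. The claim follows because $\nabla_yt$ vanishes at $y^*(v)$ and the second derivatives of $t$ are bounded. □

Taking $v=\alpha$ in (b), one selects $k$ exactly as for an independent validation sample of size $n$. Neither $\kappa$ nor a binomial term depending on $d$ is needed. The first inequality in (b) also holds if the curve is entered at any other point with $V\le v$, by the same argument. One therefore needs a conservative starting point on the curve, but not the values of $V$ along it.

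## 5 Examples

### 5.1 A Model of Growing Dimension

Let $c_i=t-\epsilon_i-y^Ts_i$, where the $\epsilon_i$ are standard normal, the $s_i$ are uniform on $\{-1,1\}^p$, and all are independent. Let $\alpha<1/2$. Write $\phi_0$ and $\Phi_0$ for the standard normal density and distribution function. Then
$$h(x)=\big[\mathrm E\,\Phi_0(t-y^Ts_1)\big]^m.$$

Given the $s_i$, the $c_i$ are independent normal variables with unit variance. Moreover, $u^Ts_i$ is sub-Gaussian uniformly over unit vectors $u$. These two facts give Assumptions 1, 2 and 4 with constants independent of $d$.

At $x^*=(0,t^*)$ with $\Phi_0(t^*)^m=1-\alpha$, differentiation gives
$$\Sigma=m\,\Phi_0(t^*)^{m-1}\phi_0(t^*)\,I,\qquad H=t^*\Sigma,\qquad\kappa=(d-1)/t^*.$$
Since $t^*>0$, Assumption 3 holds.

Take $\delta=n^{-1/5}$ and $d=\lfloor n^{1/3}\rfloor$. With the normal kernel, Theorem 1 shows that every choice of sample KKT point is infeasible with probability tending to one, for any buffer of order $n^{-1/2}$. With a one-sided kernel and smoothed indicators, Theorem 3 gives the binomial guarantee up to an error $\exp(-n^{1/15}/C)$.

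### 5.2 The Norm Optimization Problem

Hong and Jiang test their method on the problem of Hong et al. (2011). It maximizes $\sum_jx_j$ with $c_i=M^2-\sum_jx_j^2\xi_{ij}^2$, where the $\xi_{ij}$ are independent standard normal variables. Fix $d$. Let $F_d$ and $f_d$ be the $\chi^2_d$ distribution function and density, and define $q$ by $F_d(q)^m=1-\alpha$. The symmetric solution is $x^*=a\mathbf 1$ with $a=M/\sqrt q$.

Projecting each vector $\xi_i$ onto a large ball changes neither $h$ nor, for a compactly supported kernel, the estimators near $x^*$. For the normal kernel the change is less than any negative power of $n$. After this projection, Assumptions 1, 2 and 4 follow by using polar coordinates.

Let $u\perp\mathbf 1$ be a unit vector, and let $\omega$ be uniform on the unit sphere. Put $Y_1=\sum_ju_j\omega_j^2$ and $Y_2=\sum_ju_j^2\omega_j^2$. Then $\mathrm EY_1=0$, $\mathrm EY_1^2=2/(d(d+2))$, $\mathrm EY_2=1/d$, and
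$$\Pr\{c_1(x^*+su,\xi)\ge0\}=\mathrm E\,F_d\Big(\frac q{1+2sY_1/a+s^2Y_2/a^2}\Big).$$
Given $c_1(x^*,\xi)=0$, we also have $u^T\nabla c_1=-2aqY_1$. Using $qf_d'(q)/f_d(q)=(d-2-q)/2$ and writing $P=mF_d(q)^{m-1}f_d(q)$, we find
$$H=\frac{2Pq(2q-d-2)}{a^2d(d+2)}\,I,\qquad\Sigma=\frac{8Pq^2}{d(d+2)}\,I.$$
Assumption 3 therefore holds when $2q>d+2$, and then
$$\kappa=\frac{4(d-1)M^2}{2q-d-2}.$$

For their values $d=m=M=10$ and $\alpha=0.1$, we get $q\approx23.07$ and $\kappa\approx105$. With $n=10^4$, the normal kernel and $\delta=n^{-1/5}$, this gives $\beta\approx0.027$, against a standard error of $0.003$ for $\hat h$. The sign agrees with the violations they report. We do not claim that the expansion is numerically accurate at this sample size.

## 6 Conclusions

Near a nondegenerate solution, and in the ranges of $d$ and $\delta$ stated above, the kernel used for the gradient governs the feasibility of the output. Its value at zero and the Hessian determine the leading excess violation. Moving its support to the violated side lets the design sample serve as a validation sample, up to an exponentially small error.

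Several questions remain. Theorems 1 and 3 are local and keep $m$ fixed, and the constant in Theorem 3 depends on the model. It would be useful to replace the error $\varepsilon$ by a quantity computed from the sample. A one-sided kernel with zero first moment must take negative values, and the resulting cost in variance should be examined numerically. Finally, the behavior for $d$ beyond $n\delta^3$ is open.
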